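# HOW MUCH ARE EXTRA MARGINAL DATA WORTH WHEN ESTIMATING A BIVARIATE DENSITY?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that $n$ pairs are drawn from a bivariate density, together with $p$ unpaired values of the first component and $q$ of the second. Hall and Neumeyer (2006) bounded the error of a copula-based estimator when the copula density is smooth and $p=q=\infty$. We treat finite $p$ and $q$, and arbitrary copula densities. For estimating the ratio of the joint density to the product of its marginals, in squared Hellinger loss, we bound from above and below the price of not knowing the marginals. For every copula density, bounded or not, the bounds agree up to a factor $\log n$ and a term $n^{-1}\log n$. If the conditional densities in a class have exact Hölder exponent $s$ in Hellinger distance, and entropy determines the risk with known marginals, then the price has exact order $(nN)^{-s/(1+s)}$, where $N=n+\min(p,q)$. Under further conditions, including Hölder marginals, we find the minimax rate for the joint density. It can exceed, by a power of $n$, the sum of the rates for the copula and the marginals. In Hall and Neumeyer's two models, given an upper bound for the copula density, we improve their mean-square rates to the optimal ones and need no extra data. The estimators are theoretical constructions.

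**KEYWORDS.** Aggregation, Copula, Hellinger distance, Minimax rate, Oracle inequality, Unpaired data.

**SHORT TITLE.** The value of marginal data.

## 1. INTRODUCTION

Suppose that $\mathcal Z$ consists of $n$ copies of a pair $(X,Y)$ with density $f_{XY}$, that $\mathcal X$ and $\mathcal Y$ consist of $p$ further copies of $X$ and $q$ further copies of $Y$, and that all $n+p+q$ observations are independent. Write $f_X,f_Y$ for the marginal densities, $F_X,F_Y$ for their distribution functions, and $\gamma$ for the copula density. Then
$$f_{XY}(x,y)=f_X(x)\,f_Y(y)\,r(x,y),\qquad r(x,y)=\gamma\{F_X(x),F_Y(y)\}.$$
The first two factors pose univariate problems. We ask how the accuracy with which $r$, and hence $f_{XY}$, can be estimated depends on $n$, $p$ and $q$.

Hall and Neumeyer (2006) estimated $r$ by substituting empirical distribution functions into a thresholded wavelet estimator of $\gamma$. Their theorem takes $p=q=\infty$. It gives mean integrated squared error of order $(n^{-1}\log n)^{\nu/(\nu+1)}$ if $\gamma$ has $\nu$ bounded derivatives, and $n^{-1}\log n$ near independence. They also mention an extension to polynomially increasing $p$ and $q$.

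Later work has mainly concerned estimation of $\gamma$ itself when $p=q=0$. Genest, Masiello and Tribouley (2009) treated known smoothness. Autin, Le Pennec and Tribouley (2010) obtained the rate $(n^{-1}\log n)^{\nu/(\nu+1)}$ adaptively, for bounded densities in Besov spaces. Geenens, Charpentier and Paindaveine (2017) designed kernel methods for unbounded densities, and Ngounou Bakam and Pommeret (2020) used Legendre series.

Related problems have been studied by Erol, Sula and Zheng (2023), who allowed unpaired data from discrete distributions, and by Holzmann and Meister (2026), who estimated density ratios that are smooth in the original coordinates. Baraud and Birgé (2014) gave oracle inequalities for composite functions, such as $r$, when the outer function is continuous and the inner functions are approximated by fixed models. Rates involving a product of two sample sizes were found in a regression problem by Xiang, Zhou and Yang (2026).

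Our approach is to let the paired data make local corrections to the empirical distribution functions. This gives a risk bound for all finite $p$ and $q$, with no smoothness or boundedness assumption (Theorem 1). A corollary replaces Hall and Neumeyer's two rates by the optimal ones, $n^{-\nu/(\nu+1)}$ and $n^{-1}(\log n)^{1/2}$. The term due to the unknown marginals is unavoidable for each individual copula, up to logarithms (Theorem 2). For regular classes we find exact rates in all three sample sizes (Theorem 3).

Several tools are borrowed. Complexity weights follow Barron and Cover (1991), and sequential mixing follows Yang (2000) and Catoni (2004). The function $\psi$ below is that of Baraud and Birgé (2018). Conditioning on a pool of possible partners is a form of partial likelihood (Cox, 1975), also used in contrastive learning (van den Oord, Li and Vinyals, 2018). The classification of true against broken pairs appears in Meziani, Ndiaye and Riu (2022). Adaptive dyadic subdivision goes back to Birman and Solomyak (1967). What is new, to our knowledge, is the correction scheme, the two-sided evaluation of its cost, and the resulting rates.

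Our estimators mix over infinitely many candidates. We make no claim about their computational efficiency, and report no simulations.

## 2. METHODOLOGY

Throughout, $n\ge8$. Split each of $\mathcal X,\mathcal Y,\mathcal Z$ into four equal parts, discarding remainders. This gives four independent subsamples, each with at least $(n+p)/8$ values of $X$ and $(n+q)/8$ values of $Y$. Let $\widehat F_X$ and $\widehat F_Y$ be empirical distribution functions computed from the first and second subsamples, respectively. Let $\hat f_X$ and $\hat f_Y$ be any probability densities computed from the fourth. The third subsample will be used to combine candidates for $r$, which we now construct.

A *dyadic interval* is a set $I=[i2^{-j},(i+1)2^{-j}]\subseteq[0,1]$ of length $|I|\ge n^{-1}$. Write $cI$ for the concentric interval of length $c|I|$, and put
$$I^*=2I\cap[0,1],\qquad \sigma_I=\{|I|/(n+p)\}^{1/2}.$$
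Note that $(n+p)^{-1}\le\sigma_I\le|I|$. A partition $\mathcal P$ of $[0,1]$ into dyadic intervals is *graded* if adjacent members differ in length by a factor of at most 2. Each $I^*$ is then covered by $I$ and its neighbours, so almost every point lies in at most three of the sets $I^*$. The *tree* $\mathcal T$ of $\mathcal P$ consists of the $2\,\#\mathcal P-1$ dyadic intervals that contain a member of $\mathcal P$.

A *correction* $A$ is a graded partition $\mathcal P$ together with integers $z_I$, for $I\in\mathcal T$. Its weight is $\Delta(A)=\sum_{I\in\mathcal T}(2+|z_I|)$. We have $\sum_z e^{-2-|z|}<\frac12$, and $2^{-\#\mathcal T}$ is the probability of $\mathcal T$ under fair random splitting. Therefore $\sum_Ae^{-\Delta(A)}\le1$.

Let $\zeta$ be uniform on $[0,1]$ and independent of the data. Write $\langle w\rangle$ for the distance from $w$ to the nearest even integer. For $I\in\mathcal T$, define
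$$s_I=\sum_{I'\in\mathcal T:\,I'\supseteq I}z_{I'}\,\sigma_{I'},\qquad S_I(x)=\big\langle\widehat F_X(x)+s_I+\sigma_I\zeta\big\rangle. \tag{2.1}$$
The corrected version of $\widehat F_X$ is $S(x)=S_I(x)$, where $I$ is the leftmost member of $\mathcal P$ such that $S_I(x)\in\frac32I$. If there is no such member, $S(x)$ is undefined. In the same way a correction $A'$ gives a corrected version $T$ of $\widehat F_Y$, using $q$ in place of $p$ and an independent copy of $\zeta$.

Put $\mathcal S_\epsilon=[\epsilon,1-\epsilon]^2$. A *dictionary* is a countable set $\mathcal G$ of real measurable functions on $\mathcal S_0$, with finite weights satisfying $\sum_g e^{-\Delta(g)}\le1$. For $\theta=(g,A,A')$, let
$$g_\theta(x,y)=g\{S(x),T(y)\},\qquad \Delta(\theta)=\Delta(g)+\Delta(A)+\Delta(A').$$
Here and below, a function on $\mathcal S_0$ is taken to vanish if either argument is undefined.

One useful dictionary is built from the orthonormal Legendre polynomials $Q_a$ on $[0,1]$. For $K\ge1$ and integers $z_{ab}$, take
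$$g(u,v)=1+n^{-1/2}\sum_{0\le a,b<K}z_{ab}\,Q_a(u)\,Q_b(v),\qquad \Delta(g)=3\sum_{0\le a,b<K}\log(2+|z_{ab}|). \tag{2.2}$$
These weights are admissible because $\sum_z(2+|z|)^{-3}<\frac12$.

Our first estimator is designed for Hellinger loss. Label the pairs in the third subsample $(X_i,Y_i)$, for $i\le\lfloor n/4\rfloor$, and continue the sequence $Y_i$ with that subsample's unpaired values. Put $k=\lfloor n/8\rfloor$. For $i\le k$, let $\pi_i$ be the uniform distribution on the *pool* $\{Y_j:j\ge i\}$, whose size $m_i$ is at least $(n+q)/16$. Define
$$t_{\theta i}(x,y)=\frac{g_\theta(x,y)^2}{\int g_\theta(x,\cdot)^2\,d\pi_i},\qquad \bar t_i=\sum_\theta w_{\theta i}\,t_{\theta i},$$
with $t_{\theta i}=1$ if the denominator vanishes. The probabilities $w_{\theta i}$ are given by $w_{\theta1}\propto e^{-\Delta(\theta)}$ and
$$w_{\theta,i+1}\propto w_{\theta i}\,e^{\psi_{\theta i}},\qquad \psi_{\theta i}=\psi\{t_{\theta i}(X_i,Y_i),\bar t_i(X_i,Y_i)\},\qquad \psi(a,b)=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b},$$
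where $\psi(0,0)=0$. Let $\hat r_i(x,y)$ be the value taken by $\bar t_i(X_i,Y_i)$ when $(X_i,Y_i)$ is replaced by $(x,y)$ throughout this calculation, including in the earlier pools. Put
$$\hat r=\frac1k\sum_{i=1}^k\hat r_i,\qquad \hat f_{XY}(x,y)=\hat f_Y(y)\,\frac{\hat f_X(x)\,\hat r(x,y)}{\int\hat f_X(x')\,\hat r(x',y)\,dx'}. \tag{2.3}$$
The last ratio is read as $\hat f_X(x)$ if its denominator vanishes.

Our second estimator is designed for squared error over $\mathcal S_\epsilon$, given a bound $B>1$ for $\gamma$ near that square. Let $\xi_1,\dots,\xi_k$ be independent Bernoulli$(\frac12)$ variables. Put $Z_i=(X_{2i},Y_{2i})$ if $\xi_i=1$, and $Z_i=(X_{2i},Y_{2i-1})$ otherwise. Let $\widehat R$ be the set on which $(\widehat F_X,\widehat F_Y)\in\mathcal S_{\max(\epsilon-n^{-1/4},\,0)}$. Truncate $g_\theta$ to $[0,B]$, call the result $t_\theta$, and put $\eta_\theta=t_\theta/(1+t_\theta)$. Define probabilities
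$$w'_{\theta i}\propto\exp\Big[-\Delta(\theta)-\tfrac12\sum_{j<i:\,Z_j\in\widehat R}\{\xi_j-\eta_\theta(Z_j)\}^2\Big],$$
and set
$$\bar\eta_i=\sum_\theta w'_{\theta i}\,\eta_\theta,\qquad \hat\eta=\frac1k\sum_{i=1}^k\bar\eta_i,\qquad \tilde r=\frac{\hat\eta}{1-\hat\eta}. \tag{2.4}$$

## 3. THEORETICAL PROPERTIES

**3.1. General issues.** Let $\mu$ be the distribution with density $f_Xf_Y$, and put $h_\mu^2(a,b)=\int(\sqrt a-\sqrt b)^2\,d\mu$. We omit the subscript for Lebesgue measure, and write $\|\cdot\|$ for the norm of $L_2(\mathcal S_0)$. We use a version of $\gamma$ whose horizontal and vertical sections all integrate to 1.

Let $R_\epsilon$ be the set on which $(F_X,F_Y)\in\mathcal S_\epsilon$. If the marginals are known then $\tilde\gamma=\tilde r(F_X^{-1},F_Y^{-1})$ estimates $\gamma$, and
$$\int_{R_\epsilon}(\tilde r-r)^2\,d\mu=\int_{\mathcal S_\epsilon}(\tilde\gamma-\gamma)^2. \tag{3.1}$$
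The left-hand side therefore extends Hall and Neumeyer's loss to finite $p$ and $q$. As in their work, we take either $\epsilon'=\epsilon=0$ or $0<\epsilon'<\epsilon<\frac12$.

Across an interval of probability $|I|$, the marginal data determine the increments of $F_X$ to within about $\sigma_I$. To measure the effect of such an error on a function $\varphi$ on $\mathcal S_0$, define
$$d_X(u,w)^2=\int_0^1\{\varphi(u,v)-\varphi(w,v)\}^2\,dv,$$
$$D_I(t)=\int_{\{u:\ u,\,u+t\in I^*\}}d_X(u,u+t)^2\,du,\qquad e_I=\sup_{0\le t\le\sigma_I}D_I(t).$$
Fitting one shift from the paired data should cost about $n^{-1}$. This suggests the quantities
$$\kappa_X(\varphi)=\min_{\mathcal P}\sum_{I\in\mathcal P}(n^{-1}+e_I),\qquad \lambda_X(\varphi)=\max_{\mathcal Q}\sum_{I\in\mathcal Q}\min(n^{-1},e_I). \tag{3.2}$$
Here $\mathcal P$ ranges over graded partitions, and $\mathcal Q$ over *packings*, that is, families of dyadic intervals whose triples $3I$ lie in $[0,1]$ and have disjoint interiors. Define $d_Y,\kappa_Y,\lambda_Y$ by exchanging the coordinates and replacing $p$ by $q$.

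**3.2. Upper bounds.** Put
$$\mathcal R(\varphi)=\inf_{g\in\mathcal G}\big\{\|g-\varphi\|^2+n^{-1}\Delta(g)\big\}+\kappa_X(\varphi)+\kappa_Y(\varphi).$$
Proofs of the results below are given in the Appendix.

**Theorem 1.** *Let $n\ge8$ and $0\le p,q<\infty$, and let the dictionary and the density $f_{XY}$ be arbitrary.*

*(a) For an absolute constant $C$,*
$$Eh_\mu^2(\hat r,r)\le C\,\mathcal R(\sqrt\gamma), \tag{3.3}$$
$$Eh^2(\hat f_{XY},f_{XY})\le5\big\{Eh^2(\hat f_X,f_X)+Eh^2(\hat f_Y,f_Y)+Eh_\mu^2(\hat r,r)\big\}. \tag{3.4}$$

*(b) If $\varphi:\mathcal S_0\to[0,B]$ agrees with $\gamma$ on $\mathcal S_{\epsilon'}$, then, for $C$ depending only on $B,\epsilon,\epsilon'$,*
$$E\int_{R_\epsilon}(\tilde r-r)^2\,d\mu\le C\,\mathcal R(\varphi).$$

**Corollary.** *Use the dictionary (2.2). Let $\nu>0$ and $0\le L\le L_0$. Suppose that $\gamma\le B$ on $\mathcal S_{\epsilon'}$, and that $\gamma-1$ has norm at most $L$ in the Besov space $B^\nu_{2\infty}(\mathcal S_{\epsilon'})$. Then, for all $p,q\ge0$,*
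$$E\int_{R_\epsilon}(\tilde r-r)^2\,d\mu\le C\big\{n^{-1}+L^{2/(\nu+1)}\,n^{-\nu/(\nu+1)}\big\}, \tag{3.5}$$
*where $C$ depends only on $\nu,L_0,B,\epsilon,\epsilon'$. If $L\ge n^{-1/2}$, no estimator has maximum risk of smaller order over this class, even when the marginals are known.*

The estimator does not use $\nu$ or $L$. Like Hall and Neumeyer's threshold, it uses a bound for $\gamma$. Their smoothness model is covered by taking $L$ fixed, and (3.5) then gives $n^{-\nu/(\nu+1)}$. Their near-independence model has $\nu=1$ and $L$ of order $(n^{-1}\log n)^{1/2}$, and (3.5) gives $n^{-1}(\log n)^{1/2}$. By (3.1), both of their rates are improved, and the assumption $p=q=\infty$ is removed.

**3.3. Lower bounds and exact rates.** For a class $\mathcal C$ of copula densities, let $M(\mathcal C)$ be the minimax risk for estimating $r$ in the loss $h_\mu^2$, over $\gamma\in\mathcal C$ and all marginal densities. Randomised estimators are allowed. Let $M_\infty(\mathcal C)$ be the corresponding risk when the marginals are known to be uniform. Let $H(x)$ be the logarithm of the smallest size of a Hellinger $x$-net of $\mathcal C$, and put
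$$\mathcal E_n(\mathcal C)=\inf_{x>0}\big[x^2+n^{-1}\{1+H(x)\}\big].$$
Finally, write $\kappa(\gamma)=\kappa_X(\sqrt\gamma)+\kappa_Y(\sqrt\gamma)$ and $\lambda(\gamma)=\lambda_X(\sqrt\gamma)+\lambda_Y(\sqrt\gamma)$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every class $\mathcal C$ and all $n\ge8$ and $p,q\ge0$,*
$$c\Big\{M_\infty(\mathcal C)+\sup_{\gamma\in\mathcal C}\lambda(\gamma)\Big\}\le M(\mathcal C)\le C\Big\{\mathcal E_n(\mathcal C)+\sup_{\gamma\in\mathcal C}\kappa(\gamma)\Big\}. \tag{3.6}$$
*Moreover, every copula density satisfies*
$$\kappa(\gamma)\le C\,\{\lambda(\gamma)+n^{-1}\}\log n. \tag{3.7}$$

Taking $\mathcal C=\{\gamma\}$ shows that the price $\lambda(\gamma)$ must be paid even if the copula is known. We have not closed the logarithmic gap in general, but it disappears under the following conditions. In them $0<s\le1$ and $L\ge1$, and $d_X,d_Y$ are computed from $\varphi=\sqrt\gamma$, so that they are Hellinger distances between conditional densities.

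> (C1) Every $\gamma\in\mathcal C$ has $d_X(u,w)^2,\ d_Y(u,w)^2\le L|u-w|^{2s}$ for all $u,w$.
>
> (C2) Some $\gamma\in\mathcal C$ has $d_X(u,w)^2,\ d_Y(u,w)^2\ge L^{-1}|u-w|^{2s}$ whenever $|u-w|\le L^{-1}$.
>
> (C3) $M_\infty(\mathcal C)\ge L^{-1}\mathcal E_n(\mathcal C)$ for all $n\ge 8$.

Condition (C3) holds, for some $L$, if the densities are uniformly bounded away from zero and infinity and $H(x)$ has the exact order of a negative power of $x$ as $x\to0$ (Yang and Barron, 1999).

For $\alpha>0$, let $\mathcal F_\alpha$ be the class of densities $f$ on $[0,1]$, with values in $[\frac12,\frac32]$, such that $f-1$ has Hölder norm of order $\alpha$ at most 1.

**Theorem 3.** *Assume (C1)–(C3), and put $N=n+\min(p,q)$. Then*
$$M(\mathcal C)\asymp\mathcal E_n(\mathcal C)+(nN)^{-s/(1+s)}. \tag{3.8}$$
*Suppose also that $\mathcal C$ contains the constant 1, and that $\|\gamma\|^2\le L$ on $\mathcal C$. Put $a=2s(\alpha+1)$. Then the minimax squared Hellinger risk for $f_{XY}$, over $\gamma\in\mathcal C$ and $f_X,f_Y\in\mathcal F_\alpha$, has exact order*
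$$\mathcal E_n(\mathcal C)+N^{-2\alpha/(2\alpha+1)}+\min\big\{(nN)^{-s/(1+s)},\,n^{-a/(a+1)}\big\}. \tag{3.9}$$
*The implied constants depend only on $s$, $L$ and $\alpha$.*

The first two terms of (3.9) are the rates for the copula and the marginals separately. The third describes their interaction. It is at most $n^{-1}$ when $s=1$, but can dominate when $s<1$.

## 4. EXAMPLES

**4.1. Copula densities with a jump.** Let $\gamma_0(u,v)=2$ if the fractional part of $v-u$ is at most $\frac12$, and $\gamma_0(u,v)=0$ otherwise. Fix $\nu>2$. Let $\mathcal C$ consist of the mixtures $(1-b)\gamma_1+b\gamma_0$, where $0\le b\le\frac12$ and $\gamma_1$ is a copula density such that $\gamma_1-1$ has Hölder norm of order $\nu$ at most $\frac12$.

All members take values in $[\frac14,2]$, so Hellinger and $L_2$ distances are equivalent. Two sections of $\gamma_0$ at distance $t\le\frac12$ differ on a set of measure $2t$. Hence (C1) holds with $s=\frac12$, and $(1+\gamma_0)/2$ satisfies (C2). The entropy bound $H(x)\le Cx^{-2/\nu}$ (Kolmogorov and Tikhomirov, 1959), and the construction in section A.5, give $\mathcal E_n\asymp M_\infty\asymp n^{-\nu/(\nu+1)}$. Thus (C3) holds too.

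For Lipschitz marginals, that is $\alpha=1$, the minimax rate (3.9) for the joint density is therefore
$$n^{-\nu/(\nu+1)}+(nN)^{-1/3}.$$
It equals $n^{-2/3}$ without extra data. The known-marginal rate is attained if and only if $N$ is at least of order $n^{(2\nu-1)/(\nu+1)}$. If $N$ grows as a power of $n$ strictly between these extremes, the rate exceeds $n^{-\nu/(\nu+1)}+N^{-2/3}$, the sum of the separate rates, by a power of $n$.

Plain substitution is inadequate here. Suppose that $\gamma=(1+\gamma_0)/2$ and $F_Y$ are known, and that $F_X$ is replaced by the empirical distribution function of all $n+p$ values. The loss $h_\mu^2$ is then $\int d_X\{u,G(u)\}^2du$, where $G$ is a uniform empirical distribution function. Its mean has order $(n+p)^{-1/2}$. When $p=q=0$ this is $n^{-1/2}$, whereas (3.8) gives $n^{-2/3}$.

**4.2. Strong Gaussian dependence.** The product $nN$ also matters for smooth, unbounded copula densities.

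**Proposition.** *Let $\gamma$ be the Gaussian copula density with correlation $\varrho$. Put $N=n+\min(p,q)$ and $\delta=|\varrho|\{(1-\varrho^2)\,nN\}^{-1/2}$. If $4n^{-1}\log n\le\delta\le\frac14$ then, with absolute implied constants,*
$$M(\{\gamma\})\asymp\delta\,\{\log(1/\delta)\}^{1/2}.$$

Here the two bounds in (3.6) have the same order. The partition that attains it is finer in the tails than in the centre.

## APPENDIX: Proofs

**A.1. Preliminaries.** Dividing a displacement into $j$ equal steps gives $D_I(t)\le j^2D_I(t/j)$. Hence
$$D_I(t)\le(1+t/\sigma_I)^2e_I,\qquad \sup_{t\le\sigma_I/8}D_I(t)\ge e_I/64. \tag{A.1}$$

The next two inequalities hold for any dominating measure. If $a,b\ge0$ have finite integrals $\bar a>0$ and $\bar b$, then
$$\bar a\,h^2(a/\bar a,\,b/\bar b)\le2h^2(a,b). \tag{A.2}$$
Indeed, let $\phi\le\pi/2$ be the angle between $\sqrt a$ and $\sqrt b$. The left-hand side equals $2\bar a(1-\cos\phi)\le2\bar a\sin^2\phi$, and $\bar a\sin^2\phi\le h^2(a,b)$. If $\bar b=0$, (A.2) holds with any probability density in place of $b/\bar b$.

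For probability densities $f,a,b$ we have the following version of an inequality of Baraud and Birgé (2018):
$$h^2(f,b)\le10\,h^2(f,a)+8\int f\,\psi(a,b). \tag{A.3}$$
To prove it, put $m=(\sqrt a+\sqrt b)/2$, so that $\int m^2\psi(a,b)=\frac14\int(a-b)=0$. Expanding $f=\{m+(\sqrt f-m)\}^2$ gives
$$\int f\,\psi(a,b)=\tfrac12\{h^2(f,b)-h^2(f,a)\}+\int(\sqrt f-m)^2\,\psi(a,b).$$
Now use $|\psi|\le1$ and $\int(\sqrt f-m)^2\le\frac34h^2(f,a)+\frac38h^2(f,b)$.

We use Assouad's lemma in the following form (see Tsybakov, 2009, section 2.7.2). Let target functions be indexed by $\omega\in\{0,1\}^{\mathcal Q}$. Suppose there are disjoint sets, indexed by $I\in\mathcal Q$, such that on the $I$th set the target depends only on $\omega_I$, and its two versions are at squared $L_2$ distance at least $b_I$. Suppose also that changing one coordinate of $\omega$ changes the law of the data by at most $\frac34$ in $h^2$. Then the minimax integrated squared error is at least $c\sum_Ib_I$, where $c>0$ is absolute.

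**A.2. Accuracy of the corrections.**

**Lemma 1.** *Suppose every horizontal and vertical section of $\varphi^2$ has integral at most $\Lambda$, where $\Lambda\ge1$. There is an index $\theta$, determined by the first two subsamples, $\varphi$ and the true marginals, such that*
$$E\Big[\int\{g_\theta-\varphi(F_X,F_Y)\}^2\,d\mu+n^{-1}\Delta(\theta)\Big]\le C\Lambda\,\mathcal R(\varphi).$$

*Proof.* In this proof $N=n+p$. Let $\mathcal P$ attain $\kappa_X(\varphi)$. Write $\widehat F_X=G\circ F_X$, where $G$ is the empirical distribution function of at least $N/8$ uniform variables, and put $W(u)=u-G(u)$. The binomial fourth moment gives
$$E\{W(u)-W(u')\}^4\le C(\ell/N)^2\quad\text{if }\ \ell\ge\max(|u-u'|,N^{-1}). \tag{A.4}$$

*Choice of correction.* Let $a_I$ be the left endpoint of $I$. Working down the tree, choose $z_I$ so that $|s_I-W(a_I)|\le\sigma_I/2$. At the root $z_I=0$. If $I$ has parent $I'$ then
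$$|z_I|\le2+\sigma_I^{-1}|W(a_I)-W(a_{I'})|,$$
which has bounded mean by (A.4). The resulting correction $A$ therefore satisfies
$$E\Delta(A)\le C\,\#\mathcal P. \tag{A.5}$$

*Distribution of $S_I$.* Regard $S_I$ and $S$ as functions of $u=F_X(x)$. The map $\langle\cdot\rangle$ is 1-Lipschitz and fixes $[0,1]$. Hence
$$|S_I(u)-u|\le V_I(u):=|W(u)-W(a_I)|+2\sigma_I.$$
By (A.4), $EV_I(u)^4\le C\{\ell_I(u)/N\}^2$, where $\ell_I(u)=|I|+\operatorname{dist}(u,I)$. Given $G$, the variable $S_I(u)$ has density at most $2/\sigma_I$, because of $\zeta$, while $V_I(u)$ is fixed. The unconditional density $k_I(u,\cdot)$ of $S_I(u)$ thus satisfies
$$k_I(u,w)\le2\sigma_I^{-1}\,P\{V_I(u)\ge|w-u|\}.$$
We apply Markov's inequality in three cases.

(i) If $u\in I^*$ then $k_I(u,w)\le C\sigma_I^{-1}(1+|w-u|/\sigma_I)^{-4}$.

(ii) If $u\notin I^*$ and $w\in\frac32I$ then $|w-u|\ge\ell_I(u)/6$. Also
$$\int_{u\notin I^*}P\{V_I(u)\ge\ell_I(u)/6\}\,du\le C\int_{u\notin I^*}\{N\ell_I(u)\}^{-2}\,du\le\frac C{N^2|I|}\le\frac CN.$$

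(iii) If $u\in I$ then $P\{S_I(u)\notin\frac32I\}\le P\{V_I(u)\ge|I|/4\}\le C(N|I|)^{-2}$. The integral of this bound over $I$ is at most $C/N$.

*Distribution of $S$.* Let $U$ be an independent uniform variable, and write $S=S(U)$. Since $N^{-1}\le\sigma_I$, cases (i) and (ii) give $\int k_I(u,w)\,du\le C$ for $w\in\frac32I$. The sets $\frac32I\cap[0,1]$ overlap at most threefold. Therefore the law of $S$, restricted to the event that $S$ is defined, has density at most $C$.

By (ii) and (iii), outside an event of probability at most $C\,\#\mathcal P/N$ we have $S=S_I(U)$ for some $I\in\mathcal P$ such that both $U$ and $S_I(U)$ lie in $I^*$. On the exceptional event, $d_X(U,S)^2\le4\Lambda$. Hence, by (i) and (A.1),
$$Ed_X(U,S)^2\le C\sum_{I\in\mathcal P}\int_0^\infty\frac{D_I(t)\,dt}{\sigma_I(1+t/\sigma_I)^4}+\frac{C\Lambda\,\#\mathcal P}N\le C\Lambda\,\kappa_X(\varphi).$$

*Conclusion.* Construct $A'$ and $T=T(V)$ in the same way, where $V$ is another independent uniform variable. The pairs $(U,S)$ and $(V,T)$ are independent. Write
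$$g(S,T)-\varphi(U,V)=(g-\varphi)(S,T)+\{\varphi(S,T)-\varphi(U,T)\}+\{\varphi(U,T)-\varphi(U,V)\}. \tag{A.6}$$
By the density bounds, the three terms have mean squares at most $C\|g-\varphi\|^2$, $CEd_X(U,S)^2$ and $Ed_Y(V,T)^2$. Use (A.5), and choose $g$ to attain the infimum in $\mathcal R(\varphi)$ to within $n^{-1}$. ∎

**A.3. Combining the candidates.** In this subsection we condition on the candidates $g_\theta$. For fixed $i$, let $E_0$ denote expectation when $(X_i,Y_i)$ is drawn from $\mu$, the law of the other observations being unchanged. Put
$$\bar r=\int r(X_i,\cdot)\,d\pi_i,\qquad \tau_i=E_0(\bar r^{1/2}-1)^2.$$

**Lemma 2.** *For every $\theta$,*
$$Eh_\mu^2(\hat r,r)\le40\,h_\mu^2(g_\theta^2,r)+16\,k^{-1}\Delta(\theta)+2\max_{i\le k}\tau_i.$$
*Also, $E\int\hat r(x,y)f_Y(y)\,dy=1$ for every $x$.*

*Proof.* With $z=\sqrt a$, the derivative of $e^{\psi(a,1)}$ in $a$ is $e^{\psi(a,1)}/\{z(1+z)^2\}$. The logarithmic derivative of this expression in $z$ is $2(1+z)^{-2}-z^{-1}-2(1+z)^{-1}<0$. Thus $e^{\psi(a,b)}$ is concave in $a$ for $b>0$.

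Jensen's inequality now gives $\sum_\theta w_{\theta i}e^{\psi_{\theta i}}\le1$. This also holds if $\bar t_i(X_i,Y_i)=0$, since every $\psi_{\theta i}$ then vanishes. Consequently $1\ge w_{\theta,k+1}\ge\exp\{-\Delta(\theta)+\sum_i\psi_{\theta i}\}$, that is,
$$\sum_{i\le k}\psi_{\theta i}\le\Delta(\theta). \tag{A.7}$$

Let $\mathcal A_i$ be the sigma-field generated by the first $i-1$ pairs, $X_i$ and $\pi_i$. The weights $w_{\theta i}$ are symmetric in the members of the $i$th pool, so they are $\mathcal A_i$-measurable. Under $E_0$, the conditional law of $Y_i$ given $\mathcal A_i$ is $\pi_i$. The true law has density $r(X_i,Y_i)$ relative to the law defining $E_0$. Its restriction to $\mathcal A_i$ therefore has density $\bar r$, and the true conditional density of $Y_i$ with respect to $\pi_i$ is $r(X_i,\cdot)/\bar r$.

Write $h_i$ for $h_{\pi_i}$, with the first argument of every function fixed at $X_i$. Apply (A.3) conditionally on $\mathcal A_i$, and then (A.2), to obtain
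$$E_0\{\bar r\,h_i^2(r/\bar r,\bar t_i)\}\le20\,E_0h_i^2(r,g_\theta^2)+8E\psi_{\theta i}=20\,h_\mu^2(r,g_\theta^2)+8E\psi_{\theta i}.$$
The integrand on the left is read as 0 when $\bar r=0$. Since $\bar t_i(X_i,\cdot)$ is a probability density with respect to $\pi_i$, the triangle inequality through $\bar r\,\bar t_i$ gives
$$h_i^2(r,\bar t_i)\le2\bar r\,h_i^2(r/\bar r,\bar t_i)+2(\bar r^{1/2}-1)^2.$$
By the definition of $\hat r_i$,
$$Eh_\mu^2(\hat r_i,r)=E_0\{\bar t_i(X_i,Y_i)^{1/2}-r(X_i,Y_i)^{1/2}\}^2=E_0h_i^2(r,\bar t_i).$$
Combine the last three displays, average over $i$, and use (A.7) and the convexity of $h_\mu^2$. This proves the first claim. The same symmetry gives $E\int\hat r_i(x,y)f_Y(y)\,dy=E_0\int\bar t_i(x,\cdot)\,d\pi_i=1$. ∎

**Lemma 3.** *We have $\tau_i\le\|\gamma\|^2/m_i$ and $\tau_i\le C\kappa_Y(\sqrt\gamma)$.*

*Proof.* The first bound follows from $(\bar r^{1/2}-1)^2\le(\bar r-1)^2$.

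For the second, put $\varphi=\sqrt\gamma$ and $N=n+q$, and let $\mathcal P$ attain $\kappa_Y(\varphi)$. On each half $J$ of each $I\in\mathcal P$, define
$$\tilde\varphi(u,v)=\frac2{\sigma_I}\int_0^{\sigma_I/2}\varphi(u,v\pm t)\,dt,$$
with the sign pointing towards the other half. Integrating over $[0,1]\times J$, we have
$$\iint(\tilde\varphi-\varphi)^2\le e_I,\qquad\iint\tilde\varphi^2\le|J|,\qquad\iint(\partial_v\tilde\varphi)^2\le4e_I/\sigma_I^2.$$
The middle bound uses the uniform marginals of $\gamma$. Any absolutely continuous $f$ satisfies $\sup_Jf^2\le2|J|^{-1}\int_Jf^2+|J|\int_J(f')^2$. Summing over the halves gives
$$\int\sup_v\tilde\varphi(u,v)^2\,du\le4\sum_{I\in\mathcal P}(1+Ne_I).$$

Fix $u$. For functions of $v$, let $|\cdot|_2$ be the $L_2[0,1]$ norm, and $|\cdot|_\pi$ the empirical $L_2$ norm at the $m_i$ independent uniform points $F_Y(Y_j)$, $j\ge i$. When $F_X(X_i)=u$,
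$$|\bar r^{1/2}-1|=\big||\varphi|_\pi-|\varphi|_2\big|\le|\varphi-\tilde\varphi|_\pi+|\varphi-\tilde\varphi|_2+\big||\tilde\varphi|_\pi-|\tilde\varphi|_2\big|.$$
The last term vanishes almost surely if $|\tilde\varphi|_2=0$. Otherwise its mean square is at most $\operatorname{var}(|\tilde\varphi|_\pi^2)/|\tilde\varphi|_2^2\le m_i^{-1}\sup_v\tilde\varphi^2$. Integrating over $u$, and using $m_i\ge N/16$,
$$\tau_i\le6\|\varphi-\tilde\varphi\|^2+\frac3{m_i}\int\sup_v\tilde\varphi^2\,du\le C\sum_{I\in\mathcal P}(N^{-1}+e_I)\le C\kappa_Y(\varphi).\qquad∎$$

**A.4. Proof of Theorem 1.** Since $\big||g_\theta|-\sqrt r\big|\le|g_\theta-\sqrt r|$ and $k\ge n/16$, Lemmas 1–3, with $\Lambda=1$, give (3.3).

For (3.4), first replace $\hat f_Y$ by $f_Y$ in (2.3), and then apply (A.2) for each $y$. This gives
$$h(\hat f_{XY},f_{XY})\le h(\hat f_Y,f_Y)+\sqrt2\,h(\hat f_Xf_Y\hat r,\,f_Xf_Y\hat r)+\sqrt2\,h_\mu(\hat r,r).$$
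The estimators $\hat f_X$ and $\hat r$ are independent. By the last part of Lemma 2, the middle distance therefore has mean square $Eh^2(\hat f_X,f_X)$. The Cauchy–Schwarz inequality yields (3.4).

For (b), note that the $(Z_i,\xi_i)$ are independent, that $Z_i$ has law $dQ=\frac12(1+r)\,d\mu$, and that $E(\xi_i\mid Z_i)=\eta(Z_i)$, where $\eta=r/(1+r)$. The function $e^{-x^2/2}$ is concave on $[-1,1]$. The argument leading to (A.7) thus gives
$$\sum_{i:\,Z_i\in\widehat R}\big[\{\xi_i-\bar\eta_i(Z_i)\}^2-\{\xi_i-\eta_\theta(Z_i)\}^2\big]\le2\Delta(\theta).$$
Take expectations given $\widehat R$ and the candidates, and use convexity:
$$E\int_{\widehat R}(\hat\eta-\eta)^2\,dQ\le\int_{\widehat R}(\eta_\theta-\eta)^2\,dQ+2k^{-1}\Delta(\theta).$$

The event $R_\epsilon\subseteq\widehat R\subseteq R_{\epsilon'}$ is certain if $\epsilon=0$. Otherwise, once $2n^{-1/4}\le\epsilon-\epsilon'$, it fails with probability at most $4e^{-\sqrt n/4}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. The loss never exceeds $B^2$, so failure, and smaller values of $n$, contribute at most $C/n\le C\mathcal R(\varphi)$.

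On $R_{\epsilon'}$ we have $\frac12\le dQ/d\mu\le\frac12(1+B)$, and also
$$|\tilde r-r|\le(1+B)^2|\hat\eta-\eta|,\qquad|\eta_\theta-\eta|\le|g_\theta-\varphi(F_X,F_Y)|.$$
Lemma 1, with $\Lambda=B^2$, completes the proof. ∎

**A.5. Proof of the Corollary.** If $\epsilon=0$, take $\varphi=\gamma$. Otherwise take $\varphi=1+\chi\cdot(\gamma-1)$, where $\chi$ is smooth, takes values in $[0,1]$, equals 1 on $\mathcal S_{(\epsilon+\epsilon')/2}$ and is supported inside $\mathcal S_{\epsilon'}$. Theorem 1(b) applies with $(\epsilon+\epsilon')/2$ in place of $\epsilon'$, and $\varphi-1$ has norm at most $CL$ in $B^\nu_{2\infty}(\mathcal S_0)$.

We use two standard consequences (DeVore and Lorentz, 1993, Chapters 2 and 7, applied in each variable). First, since $\nu/(\nu+1)<\min(\nu,1)$, the $L_2$ modulus of continuity of $\varphi$ is at most $CLt^{\nu/(\nu+1)}$. The one-interval partition then gives
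$$\kappa_X(\varphi)+\kappa_Y(\varphi)\le2n^{-1}+CL^2n^{-\nu/(\nu+1)},$$
which is within the bound (3.5) because $L\le L_0$. Secondly, by Jackson's theorem, $\varphi$ is within $CLK^{-\nu}$, in $L_2$, of the polynomials of degree less than $K$ in each variable.

Let $K=2^J\ge1$ be the least power of 2 with $K^{\nu+1}\ge Ln^{1/2}$. Obtain $g$ in (2.2) by rounding the Legendre coefficients of $\varphi-1$. Then $\|g-\varphi\|^2\le CK^2/n$.

For $0\le j\le J$, consider the block $\lfloor2^{j-1}\rfloor\le\max(a,b)<2^j$. It has between $\frac34 4^j$ and $4^j$ members, and its squared coefficients sum to at most $CL^24^{-j\nu}$. The average of $|z_{ab}|$ over the block is therefore at most $C2^{(J-j)(\nu+1)}$. By concavity of the logarithm,
$$\Delta(g)\le C\sum_{j\le J}4^j(1+J-j)\le CK^2.$$
Since $K^2/n\le n^{-1}+4L^{2/(\nu+1)}n^{-\nu/(\nu+1)}$, (3.5) follows.

For the lower bound, divide $\mathcal S_\epsilon$ into $K^2$ equal squares. Let $\chi_0\ne0$ be smooth and supported in $(0,1)$, with integral zero. Let $\chi_{ab}$ be $\chi_0(u)\chi_0(v)$ with its arguments rescaled to the square $(a,b)$. For small $c$, the functions
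$$1+cLK^{-\nu}\sum_{a,b}\omega_{ab}\chi_{ab},\qquad\omega_{ab}\in\{0,1\},$$
are copula densities with values in $[\frac12,B]$. They differ from 1 by at most $L$ in both the Hölder and the Besov norm of order $\nu$. When $L\ge n^{-1/2}$, each summand has squared $L_2$ norm of order $c^2/n$. Assouad's lemma gives a lower bound of order $K^2/n$, as required. ∎

**A.6. Proof of Theorem 2.** For the upper bound, apply (3.3) to the square roots of the members of an $x$-net, each with weight $H(x)$. Restricting attention to uniform marginals shows that $M\ge M_\infty$.

By symmetry, (3.6) will follow if $M(\{\gamma\})\ge c\lambda_X(\sqrt\gamma)$. Put $N=n+p$ and fix a packing $\mathcal Q$. For $I\in\mathcal Q$, let $\chi_I$ be a rescaled copy of a fixed smooth function, such that $\chi_I=1$ on $2I$, $\chi_I$ is supported inside $3I$, and $|\chi_I'|\le4/|I|$. Let $Y$ be uniform, and let $X$ have distribution function
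$$F_\omega(x)=x+\sum_{I\in\mathcal Q}\omega_I\,t_I\,\chi_I(x),\qquad\omega_I\in\{0,1\},\quad0\le t_I\le\sigma_I/8. \tag{A.8}$$
Its density $f_\omega$ takes values in $[\frac12,\frac32]$.

On the strip $3I\times[0,1]$, the function $\sqrt r$ depends only on $\omega_I$. Its two versions are at squared Lebesgue distance $b_I(t_I)$, where
$$b_I(t)=\int_{3I}d_X\{x,x+t\chi_I(x)\}^2\,dx\ge D_I(t).$$
The function $b_I$ is continuous on $[0,\sigma_I/8]$. To see this, approximate $\sqrt\gamma$ in $L_2$ by continuous functions, noting that the maps $x\mapsto x+t\chi_I(x)$ have derivative at least $\frac12$. Since $b_I(0)=0$, (A.1) allows us to choose $t_I$ so that
$$b_I(t_I)=\min(n^{-1},e_I)/64.$$

Let $h_1$ and $h_2$ be the Hellinger distances by which changing $\omega_I$ moves the laws of $X$ and of $(X,Y)$. The support of $\chi_I'$ has measure at most $|I|$, so
$$h_1^2\le\int(t_I\chi_I')^2\le\frac{\sigma_I^2}{4|I|}=\frac1{4N}.$$
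On the strip, the two joint densities are $\gamma(x,y)$ and $f_\omega(x)\gamma\{F_\omega(x),y\}$, with $\omega_I=1$. Their Hellinger distances from $\gamma\{F_\omega(x),y\}$ there are $b_I(t_I)^{1/2}$ and $h_1$. Hence
$$|h_2-b_I(t_I)^{1/2}|\le h_1. \tag{A.9}$$
The squared Hellinger distance between the laws of the whole dataset is therefore at most
$$nh_2^2+ph_1^2\le(2n+p)h_1^2+2n\,b_I(t_I)\le\tfrac12+\tfrac1{32}.$$
Since $\mu$ has density at least $\frac12$ on $\mathcal S_0$, Assouad's lemma gives $M(\{\gamma\})\ge c\sum_{I\in\mathcal Q}\min(n^{-1},e_I)$. This proves (3.6).

To prove (3.7), put $J=\lfloor\log_2n\rfloor$, and say that an interval of length $2^{-j}$ has level $j$. Call $I$ *heavy* if $e_I>n^{-1}$, or if $I$ contains 0 or 1. The parent of a heavy interval is heavy, because $I^*$ and $\sigma_I$ increase on passing to the parent. At each level, the intervals containing neither 0 nor 1 fall into three packings. Each level thus has at most $3n\lambda_X+2$ heavy intervals.

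Split every interval of level less than $J$ that is heavy, or adjacent to a heavy interval of the same level. If $I$ is split, then $I$ and its neighbours are within two places of a heavy interval. Their parents are within one place of its heavy parent, and so are split. The rule therefore defines a tree, in which the neighbours of every split interval are nodes.

A leaf adjacent to a leaf $I$ consequently lies within the parent of $I$, or within a neighbour of that parent, and has length at most $2|I|$. So the leaves form a graded partition $\mathcal P$, and
$$\#\mathcal P\le1+3J(3n\lambda_X+2).$$
A leaf of level less than $J$ has $e_I\le n^{-1}$. A leaf of level $J$ has $e_I\le2|I^*|\le8/n$, since $d_X^2\le2$. Thus $\kappa_X\le9\,\#\mathcal P/n$. The same argument applies to $Y$, and (3.7) follows. ∎

**A.7. Proof of Theorem 3.** *Upper bounds.* By (C1), the partition into $K=2^j\le n$ equal intervals gives
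$$\kappa(\gamma)\le2K/n+4L(KN)^{-s}.$$
Take $K$ to be the largest power of 2 not exceeding $\max\{1,n(nN)^{-s/(1+s)}\}$. Since $\mathcal E_n\ge n^{-1}$, Theorem 2 gives the upper bound in (3.8).

The minimax squared Hellinger risk over $\mathcal F_\alpha$, from $N$ observations, has the classical order $N^{-2\alpha/(2\alpha+1)}$ (see Yang and Barron, 1999). Hence (3.4) gives the upper bound (3.9) when the first term of the minimum is the smaller.

For the other case we use fixed nets for the inner functions, as in Baraud and Birgé (2014). The distribution functions of members of $\mathcal F_\alpha$ have an $x$-net in the uniform norm, drawn from among themselves, with log-cardinality at most $Cx^{-1/(\alpha+1)}$ (Kolmogorov and Tikhomirov, 1959). Let $S$ and $T$ range over this net, with its log-cardinality as their weight, in place of the corrections (2.1).

For the members nearest to $F_X$ and $F_Y$, the variables $S(X)$ and $T(Y)$ have densities at most 3. By (A.6) and (C1),
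$$h_\mu^2(g_\theta^2,r)\le C(\|g-\sqrt\gamma\|^2+x^{2s}).$$
Lemma 2 does not depend on the form of the candidates, and $\tau_i\le16L/n$ by Lemma 3. Taking $x=n^{-(\alpha+1)/(a+1)}$ gives $Eh_\mu^2(\hat r,r)\le C\{\mathcal E_n+n^{-a/(a+1)}\}$. Now apply (3.4).

*Lower bounds.* Both minimax risks are at least $M_\infty\ge\mathcal E_n/L$. Taking $\gamma\equiv1$ gives the term $N^{-2\alpha/(2\alpha+1)}$ in (3.9). It remains to obtain the last term of (3.8) or (3.9), which we call $\rho$. If $n\rho<4$ then $\rho\le4\mathcal E_n$, and there is nothing to prove.

Otherwise let $K$ be the largest power of 2 not exceeding $n\rho$. By symmetry, suppose that $N=n+p$. Use (A.8), with the density $\gamma$ of (C2) and a packing of $\lfloor K/3\rfloor$ intervals of length $K^{-1}$. For a small constant $c\le\min(\frac18,L^{-1})$, put
$$t_0=c\,(KN)^{-1/2}\ \text{ for (3.8)},\qquad t_0=c\min\{(KN)^{-1/2},K^{-\alpha-1}\}\ \text{ for (3.9)}.$$
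In either case $K\le n\rho$ implies $K^{-1}t_0^{2s}\ge c^{2s}/n$. By (C2), $b_I(t_0)\ge c^{2s}/(Ln)$. We may therefore choose $t_I\le t_0$ with $b_I(t_I)=c'/n$, for a constant $0<c'\le1/64$. The argument of section A.6 gives a lower bound of order $K/n\asymp\rho$, proving (3.8).

For (3.9), the bound $t_I\le cK^{-\alpha-1}$ ensures that $f_\omega\in\mathcal F_\alpha$ if $c$ is small. Marginalisation reduces Hellinger distance, so $h_1\le h_2$, and (A.9) gives $h_2^2\ge b_I(t_I)/4$. Assouad's lemma, applied now to $f_{XY}^{1/2}$, gives the same lower bound. ∎

**A.8. Proof of the Proposition.** The quantities $e_I$ do not increase with the marginal sample size. By Theorem 2 and symmetry, it therefore suffices to treat $\kappa_X$ and $\lambda_X$ when $n+p=N$. Let $z(u)$ be the standard normal quantile function. The formula for the Hellinger distance between normal laws gives
$$d_X(u,w)^2=2-2\exp\big[-\delta^2nN\{z(u)-z(w)\}^2/8\big].$$

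Put $J=\lfloor\log_2(1/\delta)\rfloor\ge2$. For $2\le j\le J$, let $K_j$ be the largest power of 2 not exceeding $n\delta j^{-1/2}$. Divide $[2^{-j},2^{1-j}]$ into $K_j$ intervals of length $\ell_j=2^{-j}/K_j$. The assumptions give $K_j\ge4$ and $\ell_j\ge n^{-1}$. For each such interval $I$ we have $z'\asymp2^jj^{-1/2}$ on $I^*$. Hence
$$e_I\asymp\ell_j\min(1,\,n\delta^24^j\ell_j/j)\asymp\min(\ell_j,n^{-1})=n^{-1}.$$
At least $K_j/4$ of these intervals have non-overlapping triples inside $[2^{-j},2^{1-j}]$. Therefore
$$\lambda_X\ge cn^{-1}\sum_{j=2}^JK_j\asymp\delta J^{1/2}.$$

For the upper bound, also divide $[0,2^{-J}]$ into $K_J$ equal intervals. Their values $e_I$ sum to at most $4\cdot2^{-J}\le8\delta$. Reflect the whole construction about $\frac12$. Since $K_j/K_{j+1}\in\{1,2\}$, the resulting partition is graded, and it gives $\kappa_X\le C\delta J^{1/2}$. ∎

## REFERENCES

AUTIN, F., LE PENNEC, E. AND TRIBOULEY, K. (2010). Thresholding methods to estimate copula density. *J. Multivariate Anal.* **101**, 200–222.

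BARAUD, Y. AND BIRGÉ, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 285–314.

BARAUD, Y. AND BIRGÉ, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46**, 3767–3804.

BARRON, A.R. AND COVER, T.M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034–1054.

BIRMAN, M.S. AND SOLOMYAK, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73**, 331–355.

CATONI, O. (2004). *Statistical Learning Theory and Stochastic Optimization.* Springer, Berlin.

COX, D.R. (1975). Partial likelihood. *Biometrika* **62**, 269–276.

DEVORE, R.A. AND LORENTZ, G.G. (1993). *Constructive Approximation.* Springer, Berlin.

EROL, H.S.M., SULA, E. AND ZHENG, L. (2023). On semi-supervised estimation of distributions. arXiv:2305.07955.

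GEENENS, G., CHARPENTIER, A. AND PAINDAVEINE, D. (2017). Probit transformation for nonparametric kernel estimation of the copula density. *Bernoulli* **23**, 1848–1873.

GENEST, C., MASIELLO, E. AND TRIBOULEY, K. (2009). Estimating copula densities through wavelets. *Insurance Math. Econom.* **44**, 170–181.

HALL, P. AND NEUMEYER, N. (2006). Estimating a bivariate density when there are extra data on one or both components. *Biometrika* **93**, 439–450.

HOLZMANN, H. AND MEISTER, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.

KOLMOGOROV, A.N. AND TIKHOMIROV, V.M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**(2), 3–86.

MEZIANI, K., NDIAYE, A. AND RIU, B. (2022). MCD: marginal contrastive discrimination for conditional density estimation. arXiv:2206.01592.

NGOUNOU BAKAM, Y.I. AND POMMERET, D. (2020). Nonparametric estimation of copulas and copula densities by orthogonal projections. arXiv:2010.15351.

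TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

VAN DEN OORD, A., LI, Y. AND VINYALS, O. (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.

XIANG, P., ZHOU, L. AND YANG, Y. (2026). Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.

YANG, Y. (2000). Mixing strategies for density estimation. *Ann. Statist.* **28**, 75–87.

YANG, Y. AND BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599.
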